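# A Telescoping Proof That Simple Recurrent Networks Are Equivalent to Finite Automata

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Elman introduced *simple recurrent networks* as a model of how sequences, such as the words of a sentence, are processed over time [2]. Cleeremans et al. observed in experiments that these networks can learn finite-state grammars [1]. Their power depends on the precision of their gates. With unlimited precision, Siegelmann and Sontag proved that recurrent networks can simulate Turing machines [10]. Moriya and Nishino showed that when every gate has a finite range, simple recurrent networks have exactly the power of finite automata with output [8]. We give a simpler proof of this theorem and of the size bounds that accompany it.

The passage from networks to automata is immediate, and Section 3 repeats the usual argument. The work lies in the converse. The simplest earlier proof known to us is Minsky's construction [7], which assigns an AND gate to each pair of a state and a symbol and keeps exactly one of these gates active. Kremer adapted it to Elman's architecture [5], and the construction in [8] is a variant of it. Concise recent accounts are given by Korsky and Berwick [4, Theorem 1.1] and by Svete and Cotterell [11, Section 4.2].

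Our proof treats the state as a number. We number the states and symbols so that $q+a$ is the position of the pair $(q,a)$ in the transition table. The network switches on its first $q+a$ hidden gates. The weights leaving these gates are the differences between consecutive rows of the table, so their sum telescopes to row $q+a$. This one identity gives both the next state and the output. The network starts with every context value zero, and Mealy machines are simulated directly.

Reproducing a finite table with a staircase of threshold gates is an old technique for feedforward networks; see Huang and Huang [3] and Sartori and Antsaklis [9]. Liu et al. applied interpolating layers to integer-coded automaton states in their study of transformers [6]. Our contribution is the observation that a single staircase, fed back through the context unit, is already the whole simulation. We are not aware of an earlier proof of the theorem in this form. No result from these papers is assumed below.

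Section 4 contains the proof and a comparison with Minsky's. Section 5 derives the size bounds.

## 2 Preliminaries

### 2.1 Simple Recurrent Networks

We use the model of [8], in which gates have no bias and the context unit is a copy of the hidden unit. The two clock ticks spent there on each symbol are counted here as one step. Fix a gate function $F:\mathbf R\to\mathbf R$, applied to vectors entry by entry.

**Definition 2.1** *A simple recurrent network (SRN) $\mathcal E$ consists of input gates $x_1,\dots,x_k$, hidden gates $h_1,\dots,h_r$, context gates $c_1,\dots,c_r$, output gates $y_1,\dots,y_l$, real weights $w$, and an initial context $A\in\mathbf R^r$. At first $c=A$. On reading $x\in\{0,1\}^k$, the network computes*

$$h_j=F\Big[\sum_{i=1}^r w(c_i,h_j)\,c_i+\sum_{a=1}^k w(x_a,h_j)\,x_a\Big],\qquad y=F\Big[\sum_{j=1}^r w(h_j,y)\,h_j\Big],\tag{1}$$

*emits $y$, and replaces $c$ by $h$. Here $w(h_j,y)\in\mathbf R^l$ lists the weights from $h_j$ to the output gates.*

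We abbreviate (1) as $h=H(c,x)$ and $y=Y(h)$. The sequence emitted on an input sequence $u$ is denoted by $T_{\mathcal E}(u)$.

**Assumption 2.1** *The range $\mathrm{VAL}$ of $F$ is finite, and*

$$F[z]=0\quad\text{for } z\le 0,\qquad F[z]=1\quad\text{for } z>1.\tag{2}$$

The threshold gate used in [8, Section 4.3], which outputs $1$ if $z>1$ and $0$ otherwise, satisfies this assumption. So does every finite-precision rounding of the saturated-linear function that preserves the values $0$ and $1$. Section 3 uses only the finiteness of the range, and Section 4 uses only (2).

### 2.2 Mealy Machines

**Definition 2.2** *A Mealy machine $M=(Q,\Sigma,\Delta,\delta,\lambda,q_0)$ has finite nonempty sets $Q$, $\Sigma$ and $\Delta$ of states, input symbols and output symbols. It starts in $q_0\in Q$. On reading $a$ in state $q$, it emits $\lambda(q,a)\in\Delta$ and moves to $\delta(q,a)\in Q$.*

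Let $T_M(u)$ be the sequence emitted on $u$. We call $\mathcal E$ and $M$ *equivalent* if $T_{\mathcal E}(u)=T_M(u)$ for all $u\in\Sigma^*$.

### 2.3 Moore Machines

A *Moore machine* has instead an output function $\lambda:Q\to\Delta$, and emits $\lambda(q)$ for each state $q$ that it visits, including $q_0$. Following [8], we call it *equivalent* to $\mathcal E$ if $T_M(u)=\lambda(q_0)\,T_{\mathcal E}(u)$ for all $u\in\Sigma^*$. This says precisely that $\mathcal E$ is equivalent to the Mealy machine with the same states and transitions and with output function $(q,a)\mapsto\lambda(\delta(q,a))$.

### 2.4 Vector representations

When a network simulates a given machine, the $i$th input symbol is identified with the $i$th unit vector of $\{0,1\}^{|\Sigma|}$, and likewise for output symbols. This is the convention of [8]. Our construction in fact allows any binary vectors as output symbols.

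## 3 Constructing Mealy Machines

Given an SRN $\mathcal E$, define $M$ by

$$Q=\{A\}\cup\mathrm{VAL}^r,\qquad q_0=A,\qquad \delta(c,x)=H(c,x),\qquad\lambda(c,x)=Y(H(c,x)),$$

with $\Sigma=\{0,1\}^k$ and $\Delta=\mathrm{VAL}^l$. These sets are finite, and a step of $M$ is by definition a step of $\mathcal E$. The argument is unchanged if different gates have different functions of finite range. This proves the first half of the equivalence.

**Theorem 3.1** *Under Assumption 2.1, every SRN has an equivalent Mealy machine.*

## 4 Constructing Simple Recurrent Networks

### 4.1 The network

Let $M$ be a Mealy machine with $m$ states and $k$ input symbols. Rename them so that

$$\Sigma=\{1,\dots,k\},\qquad Q=\{0,k,\dots,(m-1)k\},\qquad q_0=0.$$

Each of the numbers $1,\dots,km$ equals $q+a$ for exactly one pair $(q,a)$, so we may write $\delta_{q+a}=\delta(q,a)$ and $\lambda_{q+a}=\lambda(q,a)$. Put $\delta_0=0$ and $\lambda_0=0$. Let $\mathcal E_M$ have $km$ hidden gates, initial context $A=0$, and weights

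$$w(x_a,h_j)=2(a+1-j),\qquad w(c_i,h_j)=2(\delta_i-\delta_{i-1}),\qquad w(h_j,y)=2(\lambda_j-\lambda_{j-1}).$$

**Theorem 4.1** *Under Assumption 2.1, every Mealy or Moore machine with $m$ states and $k$ input symbols has an equivalent SRN with $km$ hidden gates.*

*Proof.* By Section 2.3 it suffices to treat a Mealy machine $M$. We show that in $\mathcal E_M$ the number $\sum_i(\delta_i-\delta_{i-1})c_i$ always equals the state $q$ of $M$, and that the outputs agree. Initially both numbers are $0$.

Suppose that they are equal and that $a$ is read. Then $h_j=F[2(q+a+1-j)]$, which by (2) is $1$ for $j\le q+a$ and $0$ otherwise. Hence

$$\sum_j(\delta_j-\delta_{j-1})h_j=\delta_{q+a},\qquad \sum_j(\lambda_j-\lambda_{j-1})h_j=\lambda_{q+a}.$$

Since $h$ is the next context, the first equation completes the induction. The second gives $y=F[2\lambda_{q+a}]=\lambda(q,a)$, because $\lambda_{q+a}$ is a binary vector. ∎

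**Example.** Let $\Sigma=\{1,2\}$, and let $M$ output one bit, the parity of the number of 2's read so far. Then $Q=\{0,2\}$, $(\delta_1,\dots,\delta_4)=(0,2,2,0)$ and $(\lambda_1,\dots,\lambda_4)=(0,1,1,0)$. The state is $2c_2-2c_4$ and the output is $F[2h_2-2h_4]$. On the input $2,1,2$, the hidden unit takes the values $1100$, $1110$, $1111$, and the outputs are $1,1,0$.

### 4.2 Comparison with Minsky's construction

In the form given in [4, 11], Minsky's network has a hidden gate $(q,a)$ meaning "state $q$ has just been entered on symbol $a$". Its proof is already short, so the saving is mainly in the number of ingredients. Four of them are simplified or removed.

1. **The wiring.** Minsky's recurrent weights reproduce the transition graph: $(q,a)$ is joined to $(q',a')$ when $\delta(q,a')=q'$. Our weight $w(c_i,h_j)$ does not depend on $j$. The recurrent matrix is one repeated row, and a single number passes from each step to the next.

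2. **The invariant.** Minsky's induction asserts that, for some symbol $a$, gate $(q,a)$ is the only active one. Each step intersects the gates excited by the context with those excited by the input, and checks that exactly one remains. Our invariant is one equation between integers, and the step is a substitution.

3. **The start.** No symbol has led to $q_0$ at the start, so [4, 11] choose a fictitious one. In [8], all $k$ gates of $q_0$ are switched on instead, and the weights $\frac1{k+1}$ and $\frac{2k+1}{2k+2}$ accommodate both kinds of state vector. Our base case is $0=0$.

4. **The outputs.** The new state and the last symbol need not determine a Mealy output. To obtain the converse of Theorem 3.1, one therefore first converts the Mealy machine into a Moore machine [8, Lemma 2.1]. Labelling gates by the old state avoids this conversion, but then the start needs separate treatment when no transition enters $q_0$. We need neither device.

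Our construction has as many hidden gates as Minsky's. Its cost is in the weights, which are integers of absolute value up to $2km$, whereas his are bounded by a constant. The theorems of [8] place no restriction on the weights.

## 5 The Size of Simple Recurrent Networks

Fix $F$ satisfying Assumption 2.1, and let $p=|\mathrm{VAL}|\ge2$. Let $M$ be a Mealy or Moore machine with $k$ input symbols and $l$ output symbols.

**Definition 5.1** *Let $\phi$ be the least number of states of a machine of the same type as $M$ that computes $T_M$. Let $S$ be the least total number of gates of an SRN equivalent to $M$.*

The two constructions give the bounds of [8, Theorem 5.1] with explicit constants.

**Theorem 5.1** $\ \log_p\phi\le S\le(3k+l)\,\phi$.

*Proof.* Applied to a machine with $\phi$ states, Theorem 4.1 gives a network with $k+l+2k\phi\le(3k+l)\phi$ gates.

For the lower bound, take an equivalent SRN with $S$ gates, $r$ of them hidden. Form the machine of Section 3, keeping the initial state as a separate state even if $A\in\mathrm{VAL}^r$. Restrict it to the inputs in $\Sigma$ and to the states reachable with them. Its outputs lie in $\Delta$, because the network is equivalent to $M$.

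If $M$ is a Mealy machine, the restricted machine computes $T_M$. If $M$ is a Moore machine, label the initial state with the initial output of $M$ and every other state $h$ with $Y(h)$. This gives a Moore machine computing $T_M$. In both cases $\phi\le p^r+1\le p^{r+1}\le p^S$. ∎

## 6 Conclusion

Theorems 3.1 and 4.1 establish the equivalence, stated by Moriya and Nishino, between simple recurrent networks with gates of finite range and finite automata with output. Theorem 5.1 recovers their size bounds. The simulation of an automaton rests on one telescoping sum, and the same integer weights serve for every gate function satisfying (2). The proof also shows that no automaton needs more than a zero initial context and a recurrent matrix of rank at most one.

## References

[1] A. Cleeremans, D. Servan-Schreiber, and J. L. McClelland. Finite state automata and simple recurrent networks. *Neural Computation*, Vol. 1, pp. 372–381, 1989.

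[2] J. L. Elman. Finding structure in time. *Cognitive Science*, Vol. 14, pp. 179–211, 1990.

[3] S.-C. Huang and Y.-F. Huang. Bounds on the number of hidden neurons in multilayer perceptrons. *IEEE Transactions on Neural Networks*, Vol. 2, No. 1, pp. 47–55, 1991.

[4] S. A. Korsky and R. C. Berwick. On the computational power of RNNs. arXiv:1906.06349, 2019.

[5] S. C. Kremer. On the computational power of Elman-style recurrent networks. *IEEE Transactions on Neural Networks*, Vol. 6, No. 4, pp. 1000–1004, 1995.

[6] B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. In *International Conference on Learning Representations*, 2023.

[7] M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[8] J. Moriya and T. Nishino. 単純回帰ネットワークの計算能力について (On the computational capability of simple recurrent networks). *RIMS Kôkyûroku*, Vol. 1093, pp. 188–193, 1999.

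[9] M. A. Sartori and P. J. Antsaklis. A simple method to derive bounds on the size and to train multilayer neural networks. *IEEE Transactions on Neural Networks*, Vol. 2, No. 4, pp. 467–471, 1991.

[10] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, Vol. 50, No. 1, pp. 132–150, 1995.

[11] A. Svete and R. Cotterell. Recurrent neural language models as probabilistic finite-state automata. arXiv:2310.05161, 2023.
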